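# NO RESOLVENT METHOD FINDS THE VISCOSITY ZERO OF EVERY M-ACCRETIVE OPERATOR IN A SMOOTH UNIFORMLY CONVEX RENORMING OF HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q(f)$ be the zero of an m-accretive operator that solves the variational inequality of the viscosity method with contraction $f$. Ceng, Petruşel and Wong approximate $Q(f)$ strongly in reflexive spaces that are uniformly smooth or have a weakly continuous duality map. We construct a uniformly convex, Fréchet differentiable norm on $\ell^2$ with Opial's property, arbitrarily close to the Hilbert norm, together with a constant map $f$ and a class of m-accretive operators for which $Q(f)$ exists. No deterministic method that makes finitely many exact resolvent evaluations per step converges to $Q(f)$, even weakly, throughout this class. The method may be adaptive and discontinuous. On this class the bound is sharp: the best success probability that a randomized method can guarantee is exactly $1/2$, two successive limits produce $Q(f)$, and one limit produces some zero.

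*2020 Mathematics Subject Classification:* 47H06, 47J25, 46B03, 65Y20.

*Key words and phrases:* Viscosity approximation, m-accretive operator, sunny nonexpansive retraction, renorming, oracle lower bound.

## 1. INTRODUCTION

Let $X$ be a smooth real Banach space with normalized duality map $J$. An operator $A$ in $X$ is accretive if $\langle y-y',J(x-x')\rangle\ge0$ whenever $y\in Ax$ and $y'\in Ax'$. It is m-accretive if, in addition, $R(I+rA)=X$ for all $r>0$. Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive. Suppose that $C=\overline{D(A)}$ is convex and $F=A^{-1}0\neq\emptyset$, and let $f$ belong to the set $\Pi_C$ of contractions of $C$. The viscosity method [12, 17] seeks the point $Q(f)\in F$ satisfying

$$\langle (I-f)Q(f),J(Q(f)-p)\rangle\le0,\qquad\forall p\in F.\tag{1.1}$$

There is at most one such point, as one sees by adding the inequalities for two solutions.

In 2011, Ceng, Petruşel and Wong [5] studied the hybrid scheme

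$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\end{cases}\tag{1.2}$$

where $x_0\in C$, $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$. Their main result does not ask any parameter to tend to zero.

**Theorem CPW** ([5, Theorem 3.1]). *Suppose that $X$ is uniformly smooth, or is reflexive with a weakly continuous duality map. Let $f\in\Pi_C$ have constant $\alpha\in(0,1)$, and assume*

$$0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1,\qquad\inf_nr_n>0.\tag{1.3}$$

*Assume also that $\beta_n\le1-\alpha$ eventually, that $\sum\beta_n=\infty$, and that the successive differences of $r_n$ and of $\beta_n/(1-(1-\beta_n)\alpha_n)$ tend to zero. Then $x_n\to Q(f)$ if and only if $\beta_n(f(x_n)-x_n)\to0$.*

For summable $\beta_n$, they obtain weak convergence to some zero in Hilbert space [5, Theorem 3.2].

The geometric hypothesis can be weakened to some extent. By Reich [15] and Takahashi and Ueda [16], $J_ru\to Q(u)$ as $r\to\infty$ if $X$ is reflexive, has a uniformly Gâteaux differentiable norm and has the fixed point property for nonexpansive maps. Aoyama and Toyoda [2] treat uniformly convex spaces with such a norm. For $\alpha_n=0$ and constant $f$, they need only $0<\beta_n\to0$, $\sum\beta_n=\infty$ and $\inf r_n>0$. Other constructions of the retraction $Q$ appear in [1, 6].

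On the other hand, weak approximation of *some* zero requires no uniformity in the smoothness. Kamimura and Takahashi [9] achieve it in uniformly convex spaces with a Fréchet differentiable norm or Opial's property. Can better control sequences, or a different scheme, reach $Q(f)$ in these spaces, at least weakly?

In this paper we show that they cannot in general. A *resolvent method* works as follows. At step $n\ge0$, having received $z_0,\dots,z_{n-1}$, it produces an approximation $x_n\in X$ and a query $(r_n,\xi_n)\in(0,\infty)\times X$. It then receives the exact answer $z_n=J_{r_n}\xi_n$. The rules of a deterministic method are arbitrary functions, and may use full knowledge of $X$, $f$ and the class of operators. The rules of a randomized method are jointly measurable functions of the answers and a random seed. Finitely many queries per step are covered by repeating outputs. In particular, (1.2) is a resolvent method even if its parameters are chosen adaptively.

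We construct a uniformly convex space $X$ with a Fréchet differentiable norm and Opial's property, and a class $\mathcal A$ of m-accretive operators in it. Each zero set is a segment or a triangle, and (1.1) is solvable for every $f$. We prove the following.

1. For one fixed constant map $f$, every deterministic method fails to converge weakly to $Q(f)$ for some $A\in\mathcal A$. Randomized methods can guarantee success probability $1/2$ on $\mathcal A$, and no more (Theorem 3.1).
2. Under (1.3) and $\sum\beta_n<\infty$, the scheme (1.2) converges strongly to a zero of every $A\in\mathcal A$ (Theorem 3.2).
3. For every $A\in\mathcal A$ and $f\in\Pi_C$, two successive limits produce $Q(f)$ (Theorem 3.3).

Thus the obstruction lies in selecting the zero prescribed by (1.1). It differs from the lack of computable convergence rates found by Neumann [13], which already occurs where the iterations converge; see also [10]. We know of no published result excluding all methods for (1.1) in a smooth uniformly convex space.

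Our norm has ever sharper rounded corners in a single direction. They allow us to move $Q(f)$ by a fixed amount while changing the operator only in an arbitrarily thin slab. The last step combines the resisting oracle idea of Nemirovski and Yudin [11] with the diagonal argument familiar from Gold's identification in the limit [7]. Counting successive limits is the viewpoint of Hansen [8].

## 2. PRELIMINARIES

Let $H=\mathbb R\times\mathbb R\times\ell^2$, with Hilbert norm $|\cdot|$ and orthonormal basis $e,e_0,e_1,\dots$. We write

$$z=(h,s,w)=he+se_0+\sum_{i\ge1}w_ie_i,$$

and use $h(z),s(z),w_i(z)$ for the coordinates and $\partial_h,\partial_s,\partial_i$ for the partial derivatives. The inner product serves as the duality pairing for every equivalent norm. The letter $K$ denotes absolute constants, which may change from line to line.

We shall use the following observation.

**(L)** Suppose that a map $\psi$ vanishes outside an open set $G$, is $C^1$ on $G$ with $\|D\psi\|\le K$, and satisfies $|\psi(z)|\le K\operatorname{dist}(z,H\setminus G)$. Then $\psi$ is $K$-Lipschitz. Indeed, a segment either lies in $G$ or passes through a point outside $G$.

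### The space

Put $\kappa_i=4^{-i}$ and $g_i(t)=\sqrt{t^2+\kappa_i^2}-\kappa_i$. These functions are convex, $|g_i'|\le1$, and

$$tg_i'(t)\ge g_i(t)\ge\max\{0,|t|-\kappa_i\},\qquad |g_i^{(k)}(t)|\le K_k|t|^{1-k}\quad(t\ne0,\ k\ge0).\tag{2.1}$$

By scaling, $K_k$ is independent of $i$. With $\rho=(h^2+|w|^2)^{1/2}$, $t=h/\rho$ and $v=w/\rho$, define

$$\Psi(z)=\sum_{m\ge1}w_m^2\Big(g_m(t)+\tfrac13tv_m\Big),$$

and let $\Psi=0$ when $\rho=0$. This function is even and homogeneous of degree two, and $|\Psi|\le K|h|\rho$. Set $\zeta_i=\min\{|h|,|w_i|\}$.

**Lemma 2.1.** *The function $\Psi$ is $C^1$, and $\Psi+K|\cdot|^2$ is convex. The partial gradient $\nabla_w\Psi$ is $K$-Lipschitz and vanishes when $h=0$. For every $i\geq 1$,*

$$\|D^k\partial_i\Psi\|\le K\zeta_i^{1-k}\qquad(\zeta_i>0,\ k=0,1,2),\tag{2.2}$$

$$h\,\partial_h\Psi\ge\tfrac13hw_i-\sum_{m\ne i}\kappa_mw_m^2-3h^2,\tag{2.3}$$

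$$h\,\partial_h\Psi\ge\tfrac23|hw_i|-\sum_m\kappa_mw_m^2-3h^2.\tag{2.4}$$

*Proof.* On compact segments in $\{\rho>0\}$, the differentiated series converges uniformly. This gives

$$\partial_h\Psi=\rho(1-t^2)\sum_mv_m^2g_m'(t)+\tfrac13\rho(1-2t^2)\sum_mv_m^3,\tag{2.5}$$

$$\partial_i\Psi=hv_i\Lambda_i=w_it\Lambda_i,\qquad \Lambda_i=\frac{2g_i(t)}t-\sum_mv_m^2g_m'(t)+v_i-\tfrac23\sum_mv_m^3,\tag{2.6}$$

where $g_i(t)/t$ is read as $0$ at $t=0$.

Call a Banach space valued $C^2$ map $\phi$ on $\{h\ne0\}$ *tame* if $\|D^k\phi\|\le K|h|^{-k}$ for $k=0,1,2$. Bounded multilinear expressions in tame maps are tame. Since $\|D^kt\|,\|D^kv\|\le K\rho^{-k}$, both $t$ and $v$ are tame. By (2.1) and the chain rule, so are the $\ell^\infty$-valued maps $(g_m'(t))_m$ and $(g_m(t)/t)_m$. Hence $t\Lambda_i$ is tame uniformly in $i$, and $(v_i\Lambda_i)_i$ is tame as an $\ell^2$-valued map.

Now (L) shows that $\nabla_w\Psi$ is Lipschitz. To get (2.2), use the first expression in (2.6) where $\zeta_i=|h|$, and the second where $\zeta_i=|w_i|$. The expression (2.5) is continuous for $\rho>0$, while $|\Psi|\le K\rho^2$ and $|\nabla\Psi|\le K\rho$. Thus $\Psi$ is $C^1$.

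Along a unit speed line missing $\{\rho=0\}$, the inequalities $g_m,g_m''\ge0$ give

$$\Big(\sum_{m\le N}w_m^2g_m(t)\Big)''\ge-4|w||t'|-|w|^2|t''|\ge-K.$$

The remaining part $h\sum w_m^3/(3\rho^2)$ of $\Psi$ has bounded Hessian on $\{\rho>0\}$. Letting $N\to\infty$, and approximating the remaining lines, we see that $\Psi+K|\cdot|^2$ is convex.

Finally, (2.1), (2.5) and $t^2|w|^2\le h^2$ give $h\partial_h\Psi\ge\Psi-2h^2$. Moreover,

$$g_m(t)+\tfrac13tv_m\ge\tfrac23|t|-\kappa_m.\tag{2.7}$$

Since $|t||w|^2\ge|hw_i|-h^2$, we obtain (2.4). For (2.3), use (2.7) for $m\neq i$, together with $g_i\ge0$ and

$$tv_iw_i^2=tv_i\Big(\rho^2-h^2-\sum_{m\ne i}w_m^2\Big)\ge hw_i-h^2-|t|\sum_{m\ne i}w_m^2.\qquad∎$$

A correction to $\Psi$ will let us couple $w_i$ with $s$. Put

$$\ell_i=w_i-s,\qquad d_i=\Big(\sum_{1\le m<i}w_m^2\Big)^{1/2}.$$

**Lemma 2.2.** *There is an even function $E$, homogeneous of degree two and with $K$-Lipschitz gradient, such that*

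*(i) $|E|\le Kh^2$, and $\nabla E=0$ when $h=0$ or $s=0$;*

*(ii) $\partial_iE=0$ when $w_i=0$;*

*(iii) $(\partial_i-\partial_s)(\Psi-E)=0$ on the subspace $M_i=\{\ell_i=d_i=0\}$.*

*Proof.* Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/9,\infty)$. Define

$$E_i=\tfrac12\,\ell_i\,\partial_i\Psi\;\chi\big((\ell_i^2+d_i^2)(h^{-2}+w_i^{-2})\big)$$

when $\zeta_i>0$, and $E_i=0$ otherwise. Let $U_i=\{\ell_i^2+d_i^2<\zeta_i^2/9\}$. The function $E_i$ vanishes near each point of $\{\zeta_i>0\}\setminus U_i$.

On $U_i$, for $k\le2$, the $k$-th derivatives of $\ell_i$, of $\ell_i^2+d_i^2$ and of $h^{-2}+w_i^{-2}$ are bounded by $K\zeta_i^{1-k}$, $K\zeta_i^{2-k}$ and $K\zeta_i^{-2-k}$, respectively. With (2.2), this gives $\|D^kE_i\|\le K\zeta_i^{2-k}$. Hence $E_i$ is differentiable on $H$, both $E_i$ and $\nabla E_i$ vanish outside $U_i$, and $\nabla E_i$ is $K$-Lipschitz by (L).

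On $U_i$ we have $\frac23|w_i|<|s|<\frac43|w_i|$. A point of $U_i\cap U_m$ with $i<m$ would therefore satisfy

$$\tfrac23|w_m|<|s|<\tfrac43|w_i|\le\tfrac43d_m<\tfrac49|w_m|.$$

So the sets $U_i$ are disjoint. At most two indices contribute at any two given points, and the partial sums of $\sum E_i$ therefore have $2K$-Lipschitz gradients. These sums and their gradients are eventually constant at each point. Passing to the limit in the first order Taylor estimate, we find that $E=\sum E_i$ has the Lipschitz gradient $\sum\nabla E_i$. Assertion (i) follows.

If $w_i=0$, then $\nabla E_i=0$. For $m\ne i$, the function $E_m$ depends on $w_i$ only through $w_i^2$ and $w_i^3$, and smoothly so on $U_m$. This proves (ii).

A point of $M_i$ with $\zeta_i>0$ lies in $U_i$, and there $\nabla E=\frac12\partial_i\Psi\,(e_i-e_0)$. As $\partial_s\Psi=0$, (iii) holds at such points. They are dense in $M_i$. ∎

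For a small $\delta\in(0,1)$, put

$$\Phi(z)=\tfrac12|z|^2+\delta(\Psi-E)(z),\qquad\|z\|=\sqrt{2\Phi(z)},\qquad c=\delta/3.$$

Recall that Opial's property [14] means that $\limsup\|z_k\|<\limsup\|z_k-y\|$ whenever $z_k\rightharpoonup0$ and $y\ne0$.

**Lemma 2.3.** *Given $\varepsilon>0$, for all sufficiently small $\delta$ the function $\|\cdot\|$ is a uniformly convex, Fréchet differentiable norm with Opial's property, and $(1-\varepsilon)|z|\le\|z\|\le(1+\varepsilon)|z|$. The function $\Phi-\frac14|\cdot|^2$ is convex. Writing $Jz=je+j_0e_0+\sum j_ie_i$, we have, for all $i\ge1$,*

- (J1) $|j_0-s|\le\frac12|s|$ *and* $|j_i-w_i|\le\frac12|w_i|$;
- (J2) $|j_i-j_0-\ell_i|\le\frac12(|\ell_i|+d_i)$;
- (J3) $hj\ge\frac12h^2+c\,hj_i-\sum_{m\ne i}\kappa_mw_m^2$;
- (J4) $hj\ge\frac12h^2+2c|hj_i|-\sum_m\kappa_mw_m^2$;
- (J5) $Jz=z+cw_ie$ *for* $z\in\operatorname{span}\{e_0,e_i\}$.

*Proof.* For small $\delta$, Lemmas 2.1 and 2.2 give the two-sided bound and the convexity of $\Phi-\frac14|\cdot|^2$. Since $\Phi$ is also even, homogeneous of degree two and $C^1$, it defines a uniformly convex, Fréchet differentiable norm, and $J=\nabla\Phi$.

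The functions $\partial_s(\Psi-E)$, $\partial_i(\Psi-E)$ and $(\partial_i-\partial_s)(\Psi-E)$ are $K$-Lipschitz. They vanish on $\{s=0\}$, $\{w_i=0\}$ and $M_i$, respectively. This gives (J1) and (J2). Also $|j_i-w_i|\le K\delta|h|$ and $|\partial_hE|\le K|h|$, so (2.3) and (2.4) give (J3) and (J4). Property (J5) follows from (2.5), (2.6) and Lemma 2.2(i).

Let $z_k\rightharpoonup0$. Then $h(z_k)\to0$, so $\Phi(z_k)=\frac12|z_k|^2+o(1)$. By (2.7), $\Psi-E\ge-\sum\kappa_mw_m^2-Kh^2$, and the right side is weakly sequentially continuous. Therefore

$$\Phi(z_k-y)\ge\Phi(z_k)+(\tfrac12-K\delta)|y|^2+o(1),$$

which proves Opial's property. ∎

Fix such a $\delta$. From now on $X=(H,\|\cdot\|)$, and

$$C=\{z:\ 0\le s\le1,\ \ 0\le w_i\le1\text{ for all }i\},\qquad u=2e\in C.$$

### The operators

Consider families $\mathbf p=(a,b_i,\gamma_i,\pi_i)_{i\ge1}$ of continuous real functions of $\tau\in\mathbb R$, each affine on finitely many pieces. The functions $a,b_i$ are odd, and $\gamma_i,\pi_i$ are even and nonnegative. The *initial family* is

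$$a(\tau)=\tau/2,\qquad b_i=\pi_i=0,\qquad\gamma_i=3\cdot2^{-i}.$$

Put $\Delta_i=\frac14\gamma_i^2-\frac12\sum_{m>i}\pi_m^2$. We call $\mathbf p$ a *profile* if it differs from the initial family only in finitely many functions and only on $(-1,1)$, and if the following conditions hold away from the breakpoints.

- (P1) $0<a'\le1$, $\ 20\sum_i(\gamma_i'^2+\pi_i'^2)\le a'$, and $\sum_i|b_i|\le c|a|$.
- (P2) There is an index $i$, depending on $\tau$, such that $b_m'=0$ and $\Delta_m\ge\kappa_ma'$ for all $m\ne i$, and one of the following holds:
  - (a) $b_i'=ca'$ and $\Delta_i\ge0$;
  - (b) $|b_i'|\le2ca'$ and $\Delta_i\ge\kappa_ia'$.

For $\tau\in\mathbb R$ and $z\in C$, define

$$B_{\mathbf p}(\tau,z)=a(\tau)e+\sum_i\big(\gamma_i(\tau)^2w_i-b_i(\tau)\big)e_i+\sum_i\pi_i(\tau)^2(w_i-s)^+(e_i-e_0).\tag{2.8}$$

By (P1), $\sum(\gamma_i^2+\pi_i^2)\le K$. It follows from (P1) and (P2) that $B_{\mathbf p}$ is $K$-Lipschitz on $\mathbb R\times C$, with $K$ independent of $\mathbf p$.

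**Lemma 2.4.** *Let $\mathbf p$ be a profile. If $z,\tilde z\in C$ and $\tau-\tilde\tau=\lambda h(z-\tilde z)$ with $0\le\lambda\le1$, then*

$$\langle B_{\mathbf p}(\tau,z)-B_{\mathbf p}(\tilde\tau,\tilde z),J(z-\tilde z)\rangle\ge0.$$

*Proof.* In this proof $h,w_i,\ell_i,d_i,j,j_0,j_i$ refer to $y=z-\tilde z$. If $h=0$, take $\lambda=0$. The function

$$\theta\mapsto\langle B_{\mathbf p}(\tilde\tau+\theta\lambda h,\tilde z+\theta y),Jy\rangle,\qquad0\le\theta\le1,$$

is continuous and piecewise polynomial. Let bars denote values at $\tilde z+\theta y$, so that $|\bar w_i|,|\bar\ell_i|\le1$. Outside a finite set, the derivative equals

$$\lambda h\Big(a'j-\sum_ib_i'j_i\Big)+\sum_i(\gamma_i^2w_i+2\lambda h\gamma_i\gamma_i'\bar w_i)j_i+\sum_{\bar\ell_i>0}(\pi_i^2\ell_i+2\lambda h\pi_i\pi_i'\bar\ell_i)(j_i-j_0).$$

Terms containing $\lambda$ are omitted when $\lambda=0$. By (J1), the $i$-th term of the middle sum is at least

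$$\tfrac12\gamma_i^2w_i^2-3\lambda|h\gamma_i'|\gamma_i|w_i|\ge\tfrac14\gamma_i^2w_i^2-9\lambda^2h^2\gamma_i'^2.$$

By (J2), the $i$-th term of the last sum is at least

$$\tfrac14\pi_i^2(\ell_i^2-d_i^2)-\lambda|h\pi_i'|\pi_i(3|\ell_i|+d_i)\ge-\tfrac12\pi_i^2d_i^2-10\lambda^2h^2\pi_i'^2.$$

By (P1), these two sums together are at least $\sum\Delta_mw_m^2-\frac12\lambda^2a'h^2$. Every $\Delta_m$ is nonnegative everywhere, by (P2) and continuity. This settles the case $\lambda=0$. For $0<\lambda\le1$ and $i$ as in (P2), the derivative is at least

$$\lambda\Big(a'hj-b_i'hj_i+\sum_m\Delta_mw_m^2-\tfrac12a'h^2\Big).$$

This is nonnegative by (J3) in case (a), and by (J4) in case (b). ∎

Suppose that, in a neighbourhood of $0$, a profile has all $\gamma_m,\pi_m$ constant and $a(\tau)=\mu\tau$, where $0<\mu\le1/2$. We say that it is

- *off* if, in that neighbourhood, $b_m=0$ and $\Delta_m\ge3\kappa_m\mu$ for all $m$;
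- *on, with index $i$,* if, in that neighbourhood, $b_i=ca$, $\gamma_i=0<\pi_i$, $\pi_m=0$ for $m>i$, and both $b_m=0$ and $\Delta_m\ge2\kappa_m\mu$ for $m\ne i$.

The initial family is a profile that is off.

**Lemma 2.5.** *Let $\nu>0$. By changes inside $(-\nu,\nu)$ only, a profile that is off can be switched on, and a profile that is on can be switched off.*

*Proof.* Decrease $\nu$ so that $\nu<1$ and $[-\nu,\nu]$ lies in the neighbourhood above. We describe the changes on $[0,\nu]$ and extend them by parity.

*Switching on.* Choose $i$ so large that all functions with index at least $i$ are the initial ones, and $\bar\gamma=3\cdot2^{-i}$ satisfies $640\bar\gamma^2\le\mu\nu^2$. Choose $0<\bar\pi\le\bar\gamma$ with $\bar\pi^2\le2\kappa_i\mu$. Set $b_i(\tau)=c\mu\min\{\tau,\nu-\tau\}$. Let $(\gamma_i,\pi_i)$ equal $(0,\bar\pi)$ on $[0,\nu/4]$, equal $(\bar\gamma,0)$ on $[\nu/2,\nu]$, and be affine in between.

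Then (P1) holds. For $m<i$, the quantity $\Delta_m$ decreases by at most $\kappa_i\mu\le\kappa_m\mu$, and for $m>i$ it is unchanged. Thus (P2)(a) holds on $(0,\nu/2)$ and (P2)(b) holds on $(\nu/2,\nu)$. The new profile is on, with index $i$.

*Switching off.* Let $i$ be the index of the profile. Choose $\bar\gamma>0$ with $80\bar\gamma^2\le\mu\nu^2$, and then $0<\bar\mu\le\mu/2$ with $12\kappa_i\bar\mu\le\bar\gamma^2$. Prescribe

$$\begin{aligned}&\gamma_i=\bar\gamma\ \text{ on }[0,\nu/2],&&\gamma_i(\nu)=0,\\ &a=\bar\mu\tau\ \text{ on }[0,\nu/4],&&a=\mu\tau\ \text{ on }[\nu/2,\nu],\\ &b_i=0\ \text{ on }[0,\nu/8],&&b_i=ca\ \text{ on }[\nu/4,\nu],\end{aligned}$$

and fill each gap affinely. Then $0<a'\le2\mu$ and (P1) holds. For $m\ne i$ we still have $\Delta_m\ge2\kappa_m\mu\ge\kappa_ma'$. Case (a) of (P2) holds on $(\nu/4,\nu)$. Case (b) holds on $(0,\nu/4)$, where $|b_i'|\le2c\bar\mu$ and $\Delta_i\ge3\kappa_i\bar\mu$. The new profile is off, with slope $\bar\mu$. ∎

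A *finite model* is a map $B_{\mathbf p}$ with $\mathbf p$ on.

Now let $\mathbf p_1$ be on and let $\nu_k\downarrow0$. Obtain $\mathbf p_{k+1}$ from $\mathbf p_k$ by switching off and then on inside $(-\nu_k,\nu_k)$, as in the preceding proof. The common Lipschitz bound shows that $B_{\mathbf p_k}$ converges uniformly. We call its limit $B$ a *limit model*. It is $K$-Lipschitz, satisfies the conclusion of Lemma 2.4, and

$$B(\tau,\cdot)=B_{\mathbf p_k}(\tau,\cdot)\qquad\text{for }|\tau|\ge\nu_k.\tag{2.9}$$

The indices of the $\mathbf p_k$ increase strictly. Hence each $\gamma_m(0)$ is eventually constant in $k$, with a positive final value. Each $\pi_m(0)$ is nondecreasing and eventually constant in $k$, and $\sum\pi_m(0)^2\le K$. So $B(0,\cdot)$ also has the form (2.8), with $a(0)=b_m(0)=0$ and all $\gamma_m(0)>0$. In every model, $a$ is continuous, $a(\tau)$ has the sign of $\tau$, and $\sum|b_i|\le c|a|$.

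It remains to hide the level $\tau=0$. Let $\Omega$ be the set of irrationals in $(0,1)$. For $\omega\in\Omega$, let $I_k(\omega)$ be the closed dyadic interval of length $2^{-k}$ containing $\omega$, and put

$$\sigma_\omega(h)=\operatorname{sgn}(h-\omega)\sum_{k\ge1}2^{-k}\min\{\operatorname{dist}(h,I_k(\omega)),2^{-k}\}.$$

This function is nondecreasing and $1$-Lipschitz, and has the sign of $h-\omega$. It depends continuously on $\omega\in\Omega$ in the supremum norm. Moreover,

$$h\ne\omega\quad\Longrightarrow\quad\sigma_{\omega'}(h)=\sigma_\omega(h)\ \text{ for all }\omega'\in\Omega\text{ close to }\omega.\tag{2.10}$$

Indeed, take $N$ with $3\cdot2^{-N}<|h-\omega|$ and let $\omega'\in I_N(\omega)$. The first $N$ terms of the two series agree, and each later term equals $4^{-k}$ in both.

Let $N_C$ be the normal cone of $C$ for the Hilbert structure. For a finite or limit model $B$ and $\omega\in\Omega$, define

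$$A_{B,\omega}z=B\big(\sigma_\omega(h(z)),z\big)+N_C(z),\qquad z\in C.$$

Let $\mathcal A$ be the class of all these operators.

**Lemma 2.6.** *Each $A=A_{B,\omega}$ is m-accretive in $X$, with domain $C$. Its zero set $F$ is a triangle or a segment, and is a sunny nonexpansive retract of $X$. The point $Q(f)$ exists for every $f\in\Pi_C$. For the constant map $u$,*

$$Q(u)=\begin{cases}\omega e+\frac c2(2-\omega)(e_0+e_i)&\text{for a finite model with index }i,\\ \omega e&\text{for a limit model.}\end{cases}\tag{2.11}$$

*For fixed $B$, the resolvent $J_rx$ is jointly continuous in $(\omega,r,x)$.*

*Proof.* Write $B_\omega z=B(\sigma_\omega(h(z)),z)$. This map is Lipschitz, and it is accretive by Lemma 2.4. The operator $N_C$ has zero $e$-component and is monotone in each other coordinate separately. By (J1), it is accretive too. Hence so is $A$.

With $P_C$ the Hilbert projection, the inclusion $x\in z+rAz$ means that $z=P_C(x-rB_\omega z)$. For small $r$, the contraction principle solves this equation for every $x$. An accretive operator with $R(I+rA)=X$ for one $r>0$ has this property for all $r>0$ (see [3]). Thus $A$ is m-accretive.

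Replacing $\omega$ by $\omega'$ changes $J_rx$ by at most $r\sup_C\|B_\omega-B_{\omega'}\|$. Together with nonexpansivity and the resolvent identity, this gives joint continuity.

At a zero of $A$, the $e$-component forces $h=\omega$. The map $B(0,\cdot)$ is the Hilbert gradient of the convex function

$$V(z)=\tfrac12\sum_m\gamma_m(0)^2w_m^2+\tfrac12\sum_m\pi_m(0)^2\big((w_m-s)^+\big)^2,$$

whose minimum on $C$ is $0$. Hence $F=\{z\in C:h=\omega,\ V(z)=0\}$. For a finite model with index $i$, this is the triangle

$$\omega e+\{se_0+w_ie_i:0\le w_i\le s\le1\}.$$

For a limit model it is the segment $\omega e+[0,1]e_0$; in that case fix any $i$.

Let $Rz$ be the point of $F$ nearest to $z+c(h(z)-\omega)e_i$ in the Hilbert norm. By (J5),

$$\langle z-Rz,J(p-Rz)\rangle=\langle z+c(h(z)-\omega)e_i-Rz,\;p-Rz\rangle\le0,\qquad\forall p\in F.$$

In a smooth space this inequality characterizes sunny nonexpansive retractions [4]. It also shows that the fixed point of the contraction $R\circ f$ solves (1.1). Computing $Ru$ gives (2.11). ∎

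**Lemma 2.7.** *Fix a model $B$ and a deterministic method. Let $z_n(\omega)$ be the answers it receives from $A_{B,\omega}$. For all but countably many $\omega\in\Omega$, we have $h(z_n(\omega))\ne\omega$ for every $n$. The answers and outputs are Borel functions of $\omega$.*

*Proof.* Let $\Omega_n$ consist of those $\omega$ with $h(z_k(\omega))\ne\omega$ for all $k<n$. Take $\omega\in\Omega_n$. By (2.10), for $\omega'$ near $\omega$, the operators $A_{B,\omega'}$ and $A_{B,\omega}$ agree at $z_0(\omega),\dots,z_{n-1}(\omega)$. By induction, the two runs have the same first $n$ answers. They therefore have the same output $x_n$ and the same query $(r_n,\xi_n)$.

If $h(z_n(\omega'))=\omega'$, the $e$-component of the resolvent equation gives $\omega'=h(\xi_n)$. This happens for at most one $\omega'$ in the neighbourhood. Hence $\Omega_n\setminus\Omega_{n+1}$ is discrete, and so countable. Outside the union of these countable sets, each answer and each output is locally constant. ∎

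## 3. MAIN RESULTS

Throughout this section, $X$, $C$, $u$, $c$ and $\mathcal A$ are those of Section 2. The first theorem shows that even the single coordinate $s(Q(f))$ cannot be found.

**Theorem 3.1.** *Let $f\equiv u$.*

*(i) For every deterministic resolvent method there is $A\in\mathcal A$ such that*

$$\limsup_{n\to\infty}|s(x_n)-s(Q(f))|\ge c/4.\tag{3.1}$$

*In particular, $x_n$ does not converge weakly to $Q(f)$.*

*(ii) For every randomized resolvent method and every $\eta>0$, there is $A\in\mathcal A$ for which (3.1) has probability at least $\frac12-\eta$.*

*(iii) There is a randomized resolvent method which, for every $A\in\mathcal A$, converges strongly to $Q(f)$ with probability at least $\frac12$.*

*Proof.* Call a run successful if (3.1) fails. If (i) or (ii) is false, then some method succeeds with probability at least $\vartheta>1/2$ for every $A\in\mathcal A$. Let $\mathbb P$ be the product of Lebesgue measure on $\Omega$ and the law of the seed. All events below are measurable, by Lemma 2.7 for deterministic methods and by the continuity in Lemma 2.6 for randomized ones.

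We construct profiles $\mathbf p_k$ that are on, integers $n_k\ge k$, and numbers $0<\nu_k<\nu_{k-1}/2$. Start with $\nu_0=1$ and any profile $\mathbf p_1$ that is on.

Given $\mathbf p_k$, run the method on $A_{B_{\mathbf p_k},\omega}$. By (2.11), $s(Q(f))>c/2$, so every successful run has $s(x_n)>c/4$ for all large $n$. By Fubini's theorem, there is $n_k\ge k$ with

$$\mathbb P\big(s(x_{n_k})>c/4\big)>\vartheta-1/k.$$

Lemma 2.7, applied for each seed, shows that almost surely $\sigma_\omega(h(z_n))\ne0$ for all $n$. We can therefore choose $\nu_k$ so small that the event

$$G_k=\Big\{s(x_{n_k})>c/4\ \text{ and }\ |\sigma_\omega(h(z_n))|\ge\nu_k\text{ for all }n<n_k\Big\}$$

has probability greater than $\vartheta-1/k$. Obtain $\mathbf p_{k+1}$ by switching $\mathbf p_k$ off and then on inside $(-\nu_k,\nu_k)$.

Let $B$ be the resulting limit model. On $G_k$, (2.9) shows that $A_{B,\omega}$ and $A_{B_{\mathbf p_k},\omega}$ agree at the first $n_k$ answers. With the same seed, the two runs therefore have the same first $n_k$ answers and the same output $x_{n_k}$. Now

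$$\mathbb P(G_k\text{ occurs infinitely often})\ge\limsup_k\mathbb P(G_k)\ge\vartheta.$$

On this event, the run on $A_{B,\omega}$ has $s(x_n)>c/4$ infinitely often. It is unsuccessful, since $s(Q(f))=0$ for a limit model. But by assumption and Fubini's theorem, this run is successful with $\mathbb P$-probability at least $\vartheta$. Hence $2\vartheta\le1$, a contradiction. This proves (i) and (ii).

For (iii), let $h_n=h(J_nu)$ for $n\ge1$. From $h_n+na(\sigma_\omega(h_n))=2$ we get $\omega<h_n<2$ and $h_n\to\omega$. For a limit model, therefore, $h_ne\to Q(f)$. For a finite model with index $i$, substitution in (2.8) shows that, for large $n$,

$$J_nu=h_ne+\frac{c(2-h_n)}{1+2n\pi_i(0)^2}\Big(n\pi_i(0)^2e_0+\big(1+n\pi_i(0)^2\big)e_i\Big),$$

and this tends to $Q(f)$. The required method tosses one fair coin and accordingly outputs either $\{h_ne\}$ or $\{J_nu\}$. ∎

**Corollary 3.1.** *Let $f\equiv u$ and $x_0\in C$. Take any control sequences satisfying (1.3), $\beta_n\to0$ and $\sum\beta_n=\infty$. Then there is $A\in\mathcal A$ for which the sequence (1.2) satisfies $\beta_n(f(x_n)-x_n)\to0$, does not converge weakly to $Q(f)$, and has no strong limit.*

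*Proof.* Choose $A$ by Theorem 3.1(i). For $p\in F$, induction gives $\|x_n-p\|\le\max\{\|x_0-p\|,\|u-p\|\}$. Hence $\beta_n(u-x_n)\to0$.

Suppose that $x_n\to q$. Then $y_n\to q$, and (1.3) gives $J_{r_n}x_n\to q$ and $(x_n-J_{r_n}x_n)/r_n\to0$. Since $A$ has closed graph, $q\in F$. The subdifferential inequality gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\beta_n\langle u-y_n,J(x_{n+1}-p)\rangle.$$

Since $J$ is continuous and $\sum\beta_n=\infty$, it follows that $\langle u-q,J(q-p)\rangle\ge0$ for all $p\in F$. Thus $q=Q(f)$, contrary to (3.1). ∎

**Corollary 3.2.** *Theorem 3.1(i) and (ii) also hold for the everywhere defined, $2$-Lipschitz, m-accretive operators $\tilde A=I-J_1$, $A\in\mathcal A$, even if the method may evaluate $\tilde A$ as well as all its resolvents.*

*Proof.* The operator $\tilde A$ has the same zeros as $A$, and

$$(I+r\tilde A)^{-1}=\frac{1}{1+r}\,(I+rJ_{1+r}).$$

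So each permitted evaluation can be simulated by one resolvent query to $A$. ∎

**Remark 3.1.** The choice $\alpha_n=1/2$, $\beta_n=1/(n+1)$, $r_n=1$ satisfies all the control conditions of Theorem CPW. By Corollary 3.1, the criterion in that theorem fails in $X$. By Theorem 3.1, no other choice of parameters or of resolvent scheme restores convergence to $Q(f)$.

The space misses uniform smoothness in only one direction. By Lemmas 2.1 and 2.2, the map $z\mapsto Jz-\langle Jz,e\rangle e$ is Lipschitz. The failure of weak continuity is visible in the same direction, since $e_i\rightharpoonup0$ and $Je_i=e_i+ce$.

We next show that the summable regime of [5, Theorem 3.2] behaves well on $\mathcal A$, and even gives strong convergence.

**Theorem 3.2.** *Let $A\in\mathcal A$, $f\in\Pi_C$ and $x_0\in C$. If (1.3) holds and $\sum\beta_n<\infty$, then the sequence (1.2) converges strongly to a zero of $A$.*

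*Proof.* Let $A=A_{B,\omega}$, let $\alpha$ be the constant of $f$, and put $z_n=J_{r_n}x_n$. For $p\in F$, induction gives

$$\|x_n-p\|\le\max\{\|x_0-p\|,\|f(p)-p\|/(1-\alpha)\}.$$

Since $\Phi-\frac14|\cdot|^2$ is convex, there is $M$ such that

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12\alpha_n(1-\alpha_n)|x_n-z_n|^2+M\beta_n.$$

As in [5], it follows that $\lim\|x_n-p\|$ exists for each $p\in F$, and that $x_n-z_n\to0$. Every strong cluster point thus belongs to $F$. It suffices to prove that $\{x_n\}$ is relatively compact.

We have $a(\sigma_\omega(h(z_n)))=(h(x_n)-h(z_n))/r_n\to0$. Hence $h(z_n)\to\omega$ and $h(x_n)\to\omega$. Define the convex functions

$$T_N(x)=\Big(\sum_{i>N}w_i(x)^2\Big)^{1/2},\qquad W_N(x)=T_N(x)+c|h(x)-\omega|.$$

Let $x\in C$ and $z=J_rx$, and evaluate $a,b_i$ at $\sigma_\omega(h(z))$. If $w_i(z)>0$, the $e_i$-coordinate of every element of $Az$ is at least $-b_i$. In all cases, therefore,

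$$0\le w_i(z)\le w_i(x)+r|b_i|.$$

Since $a$ has the sign of $h(z)-\omega$, we also have $r|a|=|h(x)-\omega|-|h(z)-\omega|$. The bound $\sum|b_i|\le c|a|$ now gives $W_N(z)\le W_N(x)$.

By convexity, $W_N(x_{n+1})\le W_N(x_n)+M'\beta_n$, with $M'$ independent of $N$. Thus

$$\sup_{n\ge m}T_N(x_n)\le T_N(x_m)+c|h(x_m)-\omega|+M'\sum_{n\ge m}\beta_n.$$

Choosing first $m$ and then $N$ large, we see that the bounded sequence $\{x_n\}$ has uniformly small tails. It is therefore relatively compact. ∎

**Theorem 3.3.** *Let $A\in\mathcal A$, $f\in\Pi_C$ and $x_0\in C$. Put $S=\frac12(I+J_1)$ and*

$$x_{k,n}=\Big(\tfrac1kf+\big(1-\tfrac1k\big)S^n\Big)^nx_0,\qquad k,n\ge1.$$

*Each $x_{k,n}$ is obtained with at most $n^2$ resolvent evaluations, and, with both limits taken in norm,*

$$Q(f)=\lim_{k\to\infty}\lim_{n\to\infty}x_{k,n}.$$

*Proof.* By Theorem 3.2 with $\beta_n=0$, the formula $Px=\lim_nS^nx$ defines a nonexpansive retraction of $C$ onto $F$. Let $\alpha$ be the constant of $f$, put $\theta_k=1-(1-\alpha)/k$, and let $q_k$ be the fixed point of $\frac1kf+(1-\frac1k)P$. The map iterated in the definition of $x_{k,n}$ is a $\theta_k$-contraction. Hence

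$$\|x_{k,n}-q_k\|\le\theta_k^n\|x_0-q_k\|+\frac{\|S^nq_k-Pq_k\|}{1-\theta_k}\to0\qquad(n\to\infty).$$

For $p\in F$ we have $\|q_k-p\|\le\|f(p)-p\|/(1-\alpha)$, and consequently $q_k-Pq_k\to0$. Since $F$ is compact, $\{q_k\}$ is relatively compact and its cluster points lie in $F$. Moreover,

$$\langle q_k-f(q_k),J(q_k-p)\rangle=-(k-1)\langle q_k-Pq_k,J(q_k-p)\rangle\le0.$$

By the continuity of $J$, every cluster point solves (1.1). Thus $q_k\to Q(f)$. ∎

**Remark 3.2.** On $\mathcal A$, a deterministic procedure needs just one limit to find a zero, and exactly two successive limits to find $Q(u)$. These statements concern the particular space $X$. We do not claim that every space outside the scope of Theorem CPW behaves in this way.
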